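\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1.2in]{geometry}
\newtheorem*{theorem*}{Theorem}
\newtheorem{result}{Result}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\ha}{\hat a}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\indc}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}

\title{Exact high-dimensional asymptotics along the regularization path of the Support Vector Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu (2019) proposed equations for the soft-margin Support Vector Machine (SVM) with Gaussian features and one fixed penalty, in the limit $p/n\to\delta$. We prove a version of these results for the solution as a function of the penalty, and for i.i.d.\ features with a finite fourth moment. We obtain (1) the limiting law of the trajectories of the coefficients and margins, derivatives included, in terms of one Gaussian process, and (2) the proportion of points on the margin boundary, the objective value and the misclassification error, uniformly in the penalty. When the features have finite Fisher information, we also obtain (3) the limiting law of the number of times a point enters or leaves the margin boundary, and (4) the number of steps of the path-following algorithm down to any given positive penalty. This number is $(c+o(1))n$, with an explicit constant $c$ that does not depend on the distribution of the features.
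\end{abstract}

\section{Introduction}
The Support Vector Machine (SVM) is seldom fitted at a single penalty. The algorithm of \cite{hastie} follows the solution from large penalties to small ones, and takes a step whenever a data point reaches or leaves the margin boundary. On empirical grounds, the number of steps was conjectured there to be linear in the sample size. In the worst case it is exponential \cite{gartner}. In this paper we describe the trajectory exactly, down to the number of these events, when the dimension $p$ is proportional to the sample size $n$.

We start from the work of Liu \cite{liu}, who found by a heuristic calculation that three numbers describe the SVM with Gaussian features at a fixed penalty. Formulas of this kind have since been proved for Gaussian data \cite{aubin,kammoun,loureiro}. Related results are known for non-Gaussian data \cite{han,ms}, including the hard-margin SVM \cite{mrss} and smooth losses with dependent features \cite{zhang}. For the Lasso, one-penalty formulas hold uniformly in the penalty \cite{miolane}. We therefore do not claim the fixed-penalty formulas as new. They tell how many points lie on the boundary at each penalty, but not whether these are the same points from one penalty to the next. For the number of steps of the Lasso, upper bounds under Gaussian perturbations are given in \cite{li,sharma}, and \cite{sharma} combines a leave-one-out argument with Rice's formula, as we do. To our knowledge, the law of the SVM trajectories, the exact count of their events, and the universality of this count are new.

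\subsection{Problem formulation}
Let $x_i(j)$, $i,j\ge1$, be i.i.d.\ with mean $0$ and variance $1$, and let $x_i=(x_i(j))_{j\le p}$. Fix a Borel function $\ell:\R\to[0,1]$ and deterministic vectors $a_0\in\R^p$ with $\norm{a_0}^2=p$. With independent uniform variables $\omega_i\in[0,1]$, put $y_i=1$ if $\omega_i\le\ell(a_0^Tx_i/\sqrt p)$, and $y_i=-1$ otherwise. The SVM and its margins are
\[
\ha_\lambda=\arg\min_a\sum_{i=1}^n\Big(1-\frac{y_ix_i^Ta}{\sqrt p}\Big)_++\lambda\norm a^2,
\qquad m_i(\lambda)=\frac{y_ix_i^T\ha_\lambda}{\sqrt p}.
\]
As in \cite{liu}, there is no intercept and $p/n\to\delta\in(0,\infty)$. The penalty ranges over $[\lambda_0,\infty)$, where $\lambda_0>0$ is arbitrary but fixed. We use two assumptions.
\begin{itemize}
\item[(A)] $\E x_1(1)^4<\infty$. If the features are not Gaussian, then $\ell$ is continuous almost everywhere, and the empirical law of the entries of $a_0$ converges in the Wasserstein distance $W_2$.
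\item[(B)] $x_1(1)$ has an absolutely continuous density $\nu$ with $\int(\nu')^2/\nu<\infty$.
\end{itemize}
Both hold in the setting of \cite{liu}, for every $\ell$ and $a_0$. Assumption (B) is used only to count events. It also holds for Laplace and Student features, and for any law convolved with a Gaussian.

The \emph{status} of point $i$ is $\operatorname{sign}(m_i(\lambda)-1)\in\{-1,0,1\}$. The point \emph{switches} at $\lambda$ if its status is constant on no neighborhood of $\lambda$. Let $T_i(I)$ be its number of switches in an interval $I$. Let $N_n(I)$ be the number of penalties in $I$ at which some point switches, that is, the number of steps of the path. We ask:
\begin{itemize}
\item[1] What are the laws of the functions $\lambda\mapsto\ha_\lambda(j)$ and $\lambda\mapsto m_i(\lambda)$?
\item[2] Do the formulas of \cite{liu} hold at all penalties at once?
\item[3] What is the law of $T_i(I)$, and how large is $N_n(I)$?
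\end{itemize}
Section~\ref{sec:null} treats the global null, where the formulas are simplest. Section~\ref{sec:signal} gives the general results, which are proved in the appendix.

\subsection{Notations}
$Z$ is a standard normal variable, independent of the other variables in a formula, and $\phi$ is its density. A dot is a derivative in $\lambda$. Put
\[
\eta_\gamma(h)=\min\big(1,(1-h)_+/\gamma\big),\qquad f_\gamma(h)=h+\gamma\eta_\gamma(h)=\min(\max(1,h),h+\gamma).
\]
Let $\cH$ be the Sobolev space with $\norm g_\cH^2=\int_{\lambda_0}^\infty(g^2+\dot g^2)\,d\lambda$. A \emph{test functional} is a continuous $\psi:\cH\to\R$ with $|\psi(g)|\le C(1+\norm g_\cH^2)$. Examples are the value at one penalty, the supremum, and the total variation on a bounded interval.

\section{The SVM path under the global null}\label{sec:null}
Let $\ell\equiv1/2$, so that we may take $a_0=\one$. The parameters $\gamma_\lambda,\sigma_\lambda>0$ of \cite{liu} solve
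\[
\Prob(1-\gamma<\sigma Z<1)=\delta(1-2\lambda\gamma),\qquad \delta\sigma^2=\gamma^2\,\E\eta_\gamma(\sigma Z)^2.
\]
Different penalties are tied together by the centered Gaussian process $G$ satisfying
\[
\E G_\lambda^2=\sigma_\lambda^2,\qquad
\delta\,\E G_\lambda G_\mu=\gamma_\lambda\gamma_\mu\,\E\,\eta_{\gamma_\lambda}(G_\lambda)\eta_{\gamma_\mu}(G_\mu).
\]

\begin{result}\label{r:1}
Under (A), almost surely, for every test functional $\psi$,
\[
\frac1p\sum_{j=1}^p\psi\big(\ha_\cdot(j)\big)\to\E\psi(G),\qquad
\frac1n\sum_{i=1}^n\psi(m_i)\to\E\psi\big(f_{\gamma_\cdot}(G_\cdot)\big).
\]
\end{result}

\begin{result}\label{r:2}
Let $\tau^2=-\sigma\dot\sigma/\lambda-\dot\sigma^2$. Under (A) and (B), $N_n([\lambda_0,\infty))/n$ converges in probability to
\[
\int_{\lambda_0}^\infty\frac1\sigma\left[\phi\Big(\frac1\sigma\Big)\E\Big|\frac{\dot\sigma}\sigma+\tau Z\Big|
+\phi\Big(\frac{1-\gamma}\sigma\Big)\E\Big|\dot\gamma+\frac{(1-\gamma)\dot\sigma}\sigma+\tau Z\Big|\right]d\lambda<\infty.
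\]
\end{result}

\noindent If $\tau$ were zero, the two terms would be the absolute rates of change of the proportions of points above and below the margin. These net flows are all that the one-penalty distributions reveal. We show that $\tau>0$ almost everywhere, so points cross in both directions and the true count is strictly larger.

\paragraph{The large penalty case} The proof shows that penalties above $\Lambda$ contribute at most $C\Lambda^{-1/2}$ to the limit. The count therefore includes the whole initial part of the path.

\paragraph{The small penalty case} We do not treat penalties that tend to $0$ with $n$. In particular, we make no claim about the number of steps on all of $(0,\infty)$.

\section{The SVM path with signaled data}\label{sec:signal}
For general $\ell$, let $V$ have density $\phi(v)(\ell(v)+1-\ell(-v))$. This is the law of $ya_0^Tx/\sqrt p$ for Gaussian features, and $|V|$ has the law of $|Z|$. With $H=\alpha V+\sigma Z$ and $\kappa=\Prob(1-\gamma<H<1)$, consider
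\begin{equation}\label{eq:fp}
\kappa=\delta(1-2\lambda\gamma),\qquad
\delta\sigma^2=\gamma^2\,\E\eta_\gamma(H)^2,\qquad
2\lambda\delta\alpha=\E V\eta_\gamma(H).
\end{equation}
The first two equations are those of \cite{liu}, and the third is the first-order condition of the minimization over $\alpha$ used there. For a centered Gaussian process $G$ independent of $V$, write
\[
H_\lambda=\alpha_\lambda V+G_\lambda,\qquad U_\lambda=\eta_{\gamma_\lambda}(H_\lambda),\qquad M_\lambda=f_{\gamma_\lambda}(H_\lambda).
\]
The equations for $G$ are
\begin{equation}\label{eq:cov}
\E G_\lambda^2=\sigma_\lambda^2,\qquad \delta\,\E G_\lambda G_\mu=\gamma_\lambda\gamma_\mu\,\E U_\lambda U_\mu.
\end{equation}

\begin{result}\label{r:exist}
For every $\lambda>0$, the system \eqref{eq:fp} has a unique solution $(\alpha_\lambda,\gamma_\lambda,\sigma_\lambda)$ with $\gamma,\sigma>0$, and it is smooth in $\lambda$. The equations \eqref{eq:cov} determine a unique law for $G$, which has a version with paths in $\cH$. For almost every $\lambda$, the conditional variance of $\dot G_\lambda$ given $G_\lambda$ is
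\begin{equation}\label{eq:tau}
\tau^2:=-\frac{\alpha\dot\alpha+\sigma\dot\sigma}{\lambda}-\dot\alpha^2-\dot\sigma^2>0.
\end{equation}
\end{result}

\begin{result}\label{r:path}
Under (A), almost surely, for every test functional $\psi$,
\[
\frac1p\sum_{j=1}^p\psi\big(\ha_\cdot(j)-\alpha_\cdot a_0(j)\big)\to\E\psi(G),\qquad
\frac1n\sum_{i=1}^n\psi(m_i)\to\E\psi(M).
\]
\end{result}

\begin{result}\label{r:unif}
Under (A), almost surely, uniformly for $\lambda$ in compact subsets of $(0,\infty)$,
\begin{align*}
n^{-1}\#\{i:m_i(\lambda)=1\}&\to\delta(1-2\lambda\gamma_\lambda),\\
n^{-1}\Big(\sum_i(1-m_i(\lambda))_++\lambda\norm{\ha_\lambda}^2\Big)&\to\E(1-M_\lambda)_++\lambda\delta(\alpha_\lambda^2+\sigma_\lambda^2),\\
\Prob\big(y_{\rm new}x_{\rm new}^T\ha_\lambda<0\mid\ha_\lambda\big)&\to\Prob(H_\lambda<0).
\end{align*}
\end{result}

\noindent Results~\ref{r:path} and~\ref{r:unif} contain the seven results of \cite{liu}, and they allow discrete features. They do not yet bound the number of switches, since a small perturbation in $\cH$ can create arbitrarily many. The next result shows that such microscopic switches are negligible. Let $T(I)$ be the number of switches of $\operatorname{sign}(M_\lambda-1)$ in $I$, and define
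\begin{equation}\label{eq:rho}
\rho(\lambda)=\frac1\sigma\sum_{b=0}^1\E\Big[\phi(z_b)\,\big|\dot\alpha V+b\dot\gamma+\dot\sigma z_b+\tau Z\big|\Big],
\qquad z_b=\frac{1-b\gamma-\alpha V}{\sigma}.
\end{equation}

\begin{result}\label{r:switch}
Assume (A) and (B). For all intervals $I_1,\dots,I_k\subset[\lambda_0,\infty)$, bounded or not, and every Lipschitz $\psi:\R^k\to\R$,
\[
\frac1n\sum_{i=1}^n\psi\big(T_i(I_1),\dots,T_i(I_k)\big)\to\E\psi\big(T(I_1),\dots,T(I_k)\big)
\]
in probability. Moreover, $\E T(I)=\int_I\rho<\infty$ for every such interval.
\end{result}

\noindent Almost surely no two points switch at the same penalty (Lemma~\ref{l:generic}), so $N_n=\sum_iT_i$.

\begin{corollary}\label{c:steps}
Under (A) and (B), for every interval $I\subset[\lambda_0,\infty)$,
\[
\frac{N_n(I)}n\to\int_I\rho(\lambda)\,d\lambda\qquad\text{in probability.}
\]
\end{corollary}

\noindent Thus the linear growth conjectured in \cite{hastie} holds in this model, down to any fixed penalty. By \eqref{eq:tau}, the constant can be computed from \eqref{eq:fp} alone. The term $b=0$ in \eqref{eq:rho} counts exchanges between the boundary and the points beyond the margin. The term $b=1$ counts exchanges with the points that violate the margin.

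\paragraph{The optimal tuning parameter} Because Result~\ref{r:unif} is uniform, it applies to any penalty chosen from the data within a compact interval $I\subset(0,\infty)$. The smallest misclassification error over $I$ converges to $\min_{\lambda\in I}\Prob(H_\lambda<0)$. All three label models of \cite{liu} are covered.
\begin{itemize}
\item For $\ell\equiv1/2$, $V$ is symmetric and uniqueness gives $\alpha=0$. This yields Results~\ref{r:1} and~\ref{r:2}.
\item For $\ell(v)=1/(1+e^{-cv})$, the density of $V$ is $2\phi(v)/(1+e^{-cv})$.
\item For $\ell(v)=\indc{v\ge0}$, $V$ has the law of $|Z|$.
\end{itemize}

\appendix
\section{Proofs of the results in Section~\ref{sec:null} and Section~\ref{sec:signal}}
It suffices to treat Section~\ref{sec:signal}. Let $\xi_i=y_ix_i$, and let $A$ and $B$ have rows $x_i^T/\sqrt p$ and $\xi_i^T/\sqrt p$. Put $w=\ha/\sqrt p$ and $\theta=a_0/\sqrt p$, so that $m_i=\xi_i^Tw$. We write $v_\perp$ for the part of $v$ orthogonal to $\theta$, and $\norm v_*=\norm v/\sqrt p$ for vectors of any length. Constants may depend on $\lambda_0$, $\delta$, $\ell$ and the law of the features.

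By \cite{ybk}, the $n\times p$ corner of a centered i.i.d.\ array with variance $s^2$ and finite fourth moment has operator norm $(s+o(1))(\sqrt n+\sqrt p)$ almost surely. Hence $\norm A\le K:=2+\delta^{-1/2}$ eventually. Here and below, \emph{eventually} means almost surely for all large $n$.

\subsection{The limiting process: proof of Result~\ref{r:exist}}
The use of a convex program in $L^2$ for existence, and of a contraction for the correlation of two estimators, follows \cite{bk1,bk2}.

\paragraph{One penalty} For $\sigma\ge0$ and $H=\alpha V+\sigma Z$, let
\[
J(\alpha,\sigma)=\inf\big\{\E(1-H-\zeta)_+:\ \norm\zeta_{L^2}\le\sqrt\delta\,\sigma\big\}.
\]
This function is convex and Lipschitz. Let $\mathcal D=\{\sigma>0,\ \E(1-H)_+^2>\delta\sigma^2\}$. On $\mathcal D$, the second equation of \eqref{eq:fp} reads $\E\min(\gamma,(1-H)_+)^2=\delta\sigma^2$. Its left side is smooth and has a positive derivative in $\gamma$, so it has a unique root $\gamma(\alpha,\sigma)$, which is smooth.

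The variable $\zeta=\gamma\eta_\gamma(H)$ saturates the constraint and minimizes $(1-H-\zeta)_++\zeta^2/(2\gamma)$ pointwise, so it is optimal. If $e_\gamma(H)$ denotes this pointwise minimum, then $J=\E e_\gamma(H)-\delta\sigma^2/(2\gamma)$. The right side is stationary in $\gamma$ at the root, and $e_\gamma'=-\eta_\gamma$. Gaussian integration by parts now gives
\[
\nabla J=\big(-\E V\eta_\gamma(H),\ \sigma(\kappa-\delta)/\gamma\big)\quad\text{on }\mathcal D.
\]
On $\{\sigma>0\}\setminus\mathcal D$ we have $J=0$. On approaching this set from $\mathcal D$, $\gamma\to\infty$ and $\nabla J\to0$. Thus $J$ is differentiable on this set too, with gradient zero.

Consider the unique minimizer of $J+\lambda\delta(\alpha^2+\sigma^2)$. It has $\sigma>0$, because the choice $\zeta=\sqrt\delta\sigma$ gives $\partial_\sigma J(\alpha,0+)\le-\sqrt\delta\,\Prob(\alpha V<1)<0$. It therefore satisfies $\nabla J=-2\lambda\delta(\alpha,\sigma)\ne0$, so it lies in $\mathcal D$ and solves \eqref{eq:fp}. Conversely, any solution of \eqref{eq:fp} is a critical point in $\mathcal D$. The Hessian is at least $2\lambda\delta I$, so the implicit function theorem gives smoothness in $\lambda$.

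The equations imply $\gamma<1/(2\lambda)$, $\sigma\le\gamma/\sqrt\delta$ and $|\alpha|\le1/(2\lambda\delta)$. As $\lambda\to\infty$, we get $H\to0$ in $L^2$, then $\kappa\to0$ and $2\lambda\gamma\to1$, and finally
\begin{equation}\label{eq:large}
2\lambda\sigma_\lambda\to\delta^{-1/2}.
\end{equation}

\paragraph{Two penalties} Write $\zeta_\lambda=\gamma_\lambda U_\lambda$. Let $F_{\lambda\mu}(q)$ be the value of $\delta^{-1}\E\zeta_\lambda\zeta_\mu$ when $G_\lambda,G_\mu$ have variances $\sigma_\lambda^2,\sigma_\mu^2$ and covariance $q$. By Cauchy--Schwarz, $F_{\lambda\mu}$ maps $[-\sigma_\lambda\sigma_\mu,\sigma_\lambda\sigma_\mu]$ into itself. By Gaussian integration by parts,
\[
0\le F_{\lambda\mu}'(q)=\delta^{-1}\Prob(M_\lambda=M_\mu=1)\le1-2\lambda\gamma_\lambda<1.
\]
So $F_{\lambda\mu}$ has a unique fixed point $Q(\lambda,\mu)$, and $Q(\lambda,\lambda)=\sigma_\lambda^2$. Iteration from the kernel $\sigma_\lambda\sigma_\mu$ produces positive semidefinite kernels converging to $Q$. Hence $G$ exists and is unique in law.

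Under the coupling $G_\lambda/\sigma_\lambda=G_\mu/\sigma_\mu$ we have, locally uniformly,
\[
2\big(F_{\lambda\mu}(\sigma_\lambda\sigma_\mu)-\sigma_\lambda\sigma_\mu\big)
=(\sigma_\lambda-\sigma_\mu)^2-\delta^{-1}\E(\zeta_\lambda-\zeta_\mu)^2=O(|\lambda-\mu|^2).
\]
By contraction, $Q(\lambda,\mu)=\sigma_\lambda\sigma_\mu+O(|\lambda-\mu|^2)$. So $\lambda\mapsto G_\lambda$ is locally Lipschitz in $L^2$. It is therefore differentiable in $L^2$ at almost every $\lambda$, which we call \emph{regular}. It is also the integral of its derivative, which gives a version with locally absolutely continuous paths.

\paragraph{The speed} Integration by parts, \eqref{eq:fp} and \eqref{eq:cov} give
\[
\E U_\lambda M_\mu=2\lambda\delta\alpha_\lambda\alpha_\mu+\frac{\delta-\kappa_\lambda}{\gamma_\lambda}Q(\lambda,\mu)=2\lambda\delta\,\E H_\lambda H_\mu,
\]
and hence
\[
\E(U_\mu-U_\lambda)(M_\mu-M_\lambda)=2\delta\,\E(\mu H_\mu-\lambda H_\lambda)(H_\mu-H_\lambda).
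\]
Divide by $(\mu-\lambda)^2$ and let $\mu$ tend to a regular $\lambda$. The integrand on the left is uniformly integrable. It vanishes unless the status differs at $\lambda$ and $\mu$, an event whose probability tends to $0$. Therefore
\begin{equation}\label{eq:energy}
\lambda\,\E\dot H^2=-\E H\dot H.
\end{equation}
Since $\E V^2=1$ and $\E G\dot G=\sigma\dot\sigma$, this is the formula for $\tau^2$. It also gives $\E\dot H^2\le\E H^2/\lambda^2\le C/\lambda^4$, so $G$ has paths in $\cH$. So does $M$, by the same bounds and the isometry $G_\lambda\mapsto\zeta_\lambda/\sqrt\delta$ of \eqref{eq:cov}.

Suppose that $\tau=0$ at a regular point. Then $\dot G=(\dot\sigma/\sigma)G$, and the isometry gives $\dot\zeta=(\dot\sigma/\sigma)\zeta$. On $\{M=1\}$ we have $\zeta=1-H$, so this forces $\dot\sigma=\dot\alpha=0$. On $\{M<1\}$ it then forces $\dot\gamma=0$. This contradicts the derivative of the first equation of \eqref{eq:fp}. \qed

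\subsection{Deterministic facts}
The optimality conditions are
\begin{equation}\label{eq:kkt}
2\lambda\ha=B^Tu,\quad m=B\ha,\quad u\in[0,1]^n,\quad u_i=1\text{ if }m_i<1,\quad u_i=0\text{ if }m_i>1.
\end{equation}
Let $L=\{i:m_i<1\}$ and $E=\{i:m_i=1\}$. For given $(L,E)$, the conditions are linear equations and inequalities in $(1/\lambda,\ha,u/\lambda)$, so they are solvable on an interval of penalties. On that interval $\ha=B_E^+\one+PB_L^T\one/(2\lambda)$, where $P$ is the projection on $\ker B_E$. The path is continuous by strong convexity, and has finitely many pieces. The same is true if some hinge terms are deleted or replaced by linear terms.

With $\tilde w=\lambda w$ we get $\dot w=-Pw/\lambda$ and $\dot{\tilde w}=(I-P)w$. Thus
\begin{equation}\label{eq:speed}
\lambda\norm{\dot w}^2=-w^T\dot w,\qquad \lambda\norm{\dot{\tilde w}}^2=\tilde w^T\dot{\tilde w}.
\end{equation}
When $\norm A$ is bounded by a constant,
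\begin{equation}\label{eq:bounds}
\norm w\le C/\lambda,\qquad\norm{\dot w}\le C/\lambda^2,\qquad\big\|\tilde w-B^T\one/(2\sqrt p)\big\|\le C/\lambda.
\end{equation}
The last bound holds because $u_i\ne1$ for at most $\norm m^2\le Cp/\lambda^2$ indices.

For any $u$ in \eqref{eq:kkt}, put $h=m-\gamma_\lambda u$. Then $m=f_\gamma(h)$. In particular, $m_i>1$ exactly when $h_i>1$, and $m_i<1$ exactly when $h_i<1-\gamma$.

\subsection{Finitely many penalties}
\begin{lemma}\label{l:fdd}
Under (A), almost surely, the following holds uniformly for $(\lambda_1,\dots,\lambda_k)$ in compact subsets of $(0,\infty)^k$ and over the choice of $u$. The empirical laws of $(h_i(\lambda_l))_{l\le k}$ and $(\ha_{\lambda_l}(j)-\alpha_{\lambda_l}a_0(j))_{l\le k}$ converge in $W_2$ to the laws of $(H_{\lambda_l})_l$ and $(G_{\lambda_l})_l$. Also $\theta^Tw_\lambda\to\alpha_\lambda$ and $w_\lambda^Tw_\mu\to\E H_\lambda H_\mu$.
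\end{lemma}

We use the strategy of \cite{bm,dm}: approximate message passing gives an approximate solution of \eqref{eq:kkt}, and a stability argument compares it with the true one. We need the following rescaled special case of \cite[Theorem 2.21]{wzf}.

\begin{theorem*}[State evolution]
Let $\sqrt pA$ have i.i.d.\ entries with mean $0$ and variance $1$, either bounded or Gaussian. Take finitely many side vectors in $\R^n$ and in $\R^p$, among them $v^0\in\R^p$. Suppose that they are independent of $A$, have uniformly bounded entries, and have almost surely convergent joint empirical laws. For Lipschitz functions $g_t,v_t$ applied entrywise, iterate
\begin{align*}
r^t&=Av^t-\sum_{s<t}\E[\partial_sv_t]\,g^s,& g^t&=g_t(r^0,\dots,r^t;\text{side}),\\
z^t&=A^Tg^t-\delta^{-1}\sum_{s\le t}\E[\partial_sg_t]\,v^s,& v^{t+1}&=v_{t+1}(z^0,\dots,z^t;\text{side}).
\end{align*}
In the expectations, $r^t$ and $z^t$ are replaced by centered Gaussian sequences $R_t$ and $Z_t$, independent of the limiting side variables, with $\E R_sR_t=\E v_sv_t$ and $\E Z_sZ_t=\delta^{-1}\E g_sg_t$. If these covariance matrices are nonsingular, then for each $t$ the empirical laws of $(r^0,\dots,r^t;\text{side})$ and $(z^0,\dots,z^t;\text{side})$ converge almost surely in $W_2$ to these laws.
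\end{theorem*}

\begin{lemma}\label{l:amp}
Assume (A), and let the empirical law of $a_0$ converge in $W_2$ to that of a variable $A_0$, taken independent of $G$. Fix $\lambda_1,\dots,\lambda_k$ and $\eps>0$. For each of these penalties there are vectors $a',h'$ such that, with $u'=\eta_\gamma(h')$ and $m'=f_\gamma(h')$, eventually
\[
\norm{Ba'-m'}_*\le\eps,\qquad\norm{2\lambda a'-B^Tu'}_*\le\eps.
\]
Moreover, the joint empirical laws of $(h'_{\lambda_l})_l$ and $(a_0,(a'_{\lambda_l}-\alpha_{\lambda_l}a_0)_l)$ are eventually within $\eps$ in $W_2$ of the laws of $(H_{\lambda_l})_l$ and $(A_0,(G_{\lambda_l})_l)$.
\end{lemma}

\begin{proof}
We first compute the Gaussian recursion of an ideal iteration, and then perturb the iteration so that the theorem applies. Products of vectors are entrywise. Let $v^0=a_0$ and $g^0=0$. Then $\pi=(1+y)/2$ is an entrywise function of $(r^0,\omega)$. Let $e$ be a vector of independent random signs. For each penalty take
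\[
v^1=\alpha a_0+\sigma e,\qquad g^t=\pi\eta_\gamma(r^t)-(1-\pi)\eta_\gamma(-r^t),\qquad v^{t+1}=\alpha a_0+\gamma z^t\quad(t\ge1),
\]
and interleave the $k$ iterations into one. Note that $g^t=y\eta_\gamma(yr^t)$.

By induction, the recursion gives $yR_t=\alpha_\lambda V+G^t_\lambda$, where $V=yR_0$ and $(G_\lambda^t)$ is a centered Gaussian family independent of $V$ with variances $\sigma_\lambda^2$. It satisfies
\[
\E G_\lambda^{s+1}G_\mu^{t+1}=F_{\lambda\mu}(\E G_\lambda^sG_\mu^t),
\]
and the variables $\gamma Z_t$ have the joint law of the $G^{t+1}$. By contraction, as $t\to\infty$,
\begin{equation}\label{eq:cauchy}
\E G_\lambda^tG_\mu^t\to Q(\lambda,\mu),\qquad\E(G_\lambda^{t+1}-G_\lambda^t)^2\to0.
\end{equation}
By \eqref{eq:fp}, the linear regression of $g_t$ on $(R_0,R_t)$ is
\begin{equation}\label{eq:reg}
2\lambda\delta\alpha R_0-\frac\kappa\gamma(R_t-\alpha R_0)=\frac{\delta\alpha}\gamma R_0-\frac\kappa\gamma R_t.
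\end{equation}

Now fix a small $\beta>0$ and make three changes.
\begin{itemize}
\item Replace $\pi$ by $\pi_\beta=\min(1,(\ell_\beta(r^0)-\omega)_+/\beta)$, where $\ell_\beta:\R\to[0,1]$ is Lipschitz and $\E|\ell_\beta-\ell|(Z)\le\beta$.
\item Truncate the entries of $a_0$. If the features are not Gaussian, truncate and standardize them. By $W_2$ convergence and \cite{ybk}, the errors in $\norm\cdot_*$ and in operator norm can be made eventually smaller than $\beta/(1+\operatorname{Lip}\pi_\beta)$.
\item As in \cite{bmn}, add $\beta$ times a fresh vector of random signs to every $g^t$, and to every $v^t$ with $t\ge1$. This makes the covariance matrices nonsingular.
\end{itemize}
The theorem applies to the perturbed iteration. Write $\approx$ when the almost sure $\limsup_n$ of the $\norm\cdot_*$ distance tends to $0$ as $\beta\to0$, with $t$ fixed.

We have $\pi_\beta\approx(1+y)/2$. Indeed, Hoeffding's inequality reduces this to an expectation over one data point. There $\theta^Tx_i$ is either exactly normal, or asymptotically normal because $\max_j|\theta(j)|\to0$. In the second case $\ell$ is continuous almost everywhere.

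By induction on $t$, the covariances of the perturbed recursion converge to the ideal ones as $\beta\to0$. By Stein's lemma, $\E\partial_0g_t$ and $\E\partial_tg_t$ are the regression coefficients of $g_t$ on $(R_0,R_t)$. They converge to those in \eqref{eq:reg}, since $\sigma>0$.

For $t\ge2$, take $a'=v^t$ and $h'=yr^t$. Then $g^t\approx yu'$. Also $h'\approx(2\pi_\beta-1)r^t$, since $r^t$ has a Gaussian $W_2$ limit. The iteration now gives
\[
Ba'-m'\approx\gamma y(g^{t-1}-g^t),\qquad\gamma(B^Tu'-2\lambda a')\approx v^{t+1}-v^t.
\]
By \eqref{eq:cauchy}, all the claims follow on taking $t$ large and then $\beta$ small.
\end{proof}

The dual problem need not be strongly concave. The next lemma takes the place of that property.

\begin{lemma}\label{l:inj}
For $c,\beta\in(0,1)$ there is $\eps>0$ such that eventually $\norm{A^Tv}_*\ge\eps$ for all $v\in[-1,1]^n$ with $\norm v_*\ge\beta$ and at most $(1-c)p$ nonzero entries.
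\end{lemma}

\begin{proof}
Fix a small $t>0$, and $v\in[-1,1]^n$ with $\norm v_*\ge\beta/2$. The entries of $A^Tv$ are independent. By the Berry--Esseen theorem, for large $p$ each lies in $[-t,t]$ with probability at most $2t/\beta$, uniformly in $v$. If $\norm{A^Tv}_*\le t\sqrt{c/2}$, then at least $(1-c/2)p$ entries lie there. This has probability at most $2^p(2t/\beta)^{(1-c/2)p}$.

Round the vectors in the statement toward zero, to multiples of $c't$. For a small $c'$ independent of $t$, and on $\{\norm A\le K\}$, this changes $\norm v_*$ by at most $\beta/2$ and $\norm{A^Tv}_*$ by at most $t\sqrt{c/8}$. There are at most $2^n(3/(c't))^{(1-c)p}$ rounded vectors. The union bound is $(C_{c,\beta}t^{c/2})^p$, which is summable for small $t$. Take $\eps=t\sqrt{c/8}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:fdd}]
Suppose first that the empirical law of $a_0$ converges. Take $a',h'$ from Lemma~\ref{l:amp} at $\lambda$, and any solution $(\ha,u,m)$ of \eqref{eq:kkt} at a penalty $\mu$ with $|\mu-\lambda|\le\eps$. Convexity of the hinge loss gives $(u-u')^T(m-m')\le0$. Hence
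\[
2\mu\norm{\ha-a'}^2\le\sqrt n\,\norm{Ba'-m'}+\norm{\ha-a'}\,\norm{2\mu a'-B^Tu'}.
\]
It follows that $\norm{\ha-a'}_*$, $\norm{m-m'}_*$ and $\norm{B^T(u-u')}_*$ are eventually $O(\sqrt\eps)$.

Since $\kappa<\delta$, there are $r,c>0$ with $\Prob(|M_\lambda-1|\le2r)<(1-2c)\delta$. If $u_i\ne u_i'$, then $|m_i'-1|\le r$ or $|m_i-m_i'|>r$. So for small $\eps$, the vector $u-u'$ eventually has at most $(1-c)p$ nonzero entries. Given $\beta$, Lemma~\ref{l:inj} applied to $y(u-u')$ shows that $\norm{u-u'}_*<\beta$ once $\eps$ is small enough.

Thus $(\ha,h)$ is as close to $(a',h')$ as we wish, on a deterministic neighborhood of $\lambda$. The limit laws are continuous in the penalties, so a finite covering gives the uniform statement. The inner products converge because $A_0$ and $G$ are independent.

For Gaussian features and general $a_0$, apply the reflection that exchanges $a_0$ and $\one$. It preserves $h$ and the inner products. In the model with signal $\one$, it changes $\ha-\alpha\one$ only by twice the component along one deterministic unit vector. This component is almost surely $o(\sqrt p)$, because $\theta^Tw\to\alpha$ and $w_\perp$ is bounded with a uniformly distributed direction in $\theta^\perp$. Uniformity in $\lambda$ follows from \eqref{eq:bounds}.
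\end{proof}

\subsection{Proofs of Results~\ref{r:path} and~\ref{r:unif}}
For Result~\ref{r:path} we show that the empirical laws of the paths converge in $W_2$ over $\cH$. By \eqref{eq:bounds} it suffices to work on $[\lambda_0,\Lambda]$. The key point is that \eqref{eq:speed} expresses the speed through the norm, exactly as \eqref{eq:energy} does in the limit. Integration by parts and Lemma~\ref{l:fdd} give
\[
\int\norm{\dot w}^2d\lambda=-\int\frac{d\norm w^2}{2\lambda}\ \longrightarrow\ -\int\frac{d\,\E H^2}{2\lambda}=\int\E\dot H^2\,d\lambda.
\]
Let $\Pi$ be linear interpolation on a dyadic grid. It acts on derivatives as an orthogonal projection in $L^2(d\lambda)$. By Lemma~\ref{l:fdd} again,
\[
\int\norm{\partial_\lambda(w-\Pi w)}^2=\int\norm{\dot w}^2-\int\norm{\partial_\lambda\Pi w}^2\ \longrightarrow\ \int\E\big(\partial_\lambda(H-\Pi H)\big)^2.
\]
The limit tends to $0$ with the mesh. So the centered coefficient paths are close to their interpolants in mean squared Sobolev norm. Since $\norm B\le K$, so are the margin paths. The same holds for $G$ and $M$. The laws of the interpolants converge by Lemma~\ref{l:fdd}, which proves Result~\ref{r:path}.

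The first two limits of Result~\ref{r:unif} follow from Lemma~\ref{l:fdd}, because $m_i=1$ exactly when $h_i\in[1-\gamma,1]$, and $H_\lambda$ has no atoms. For the third, take any sequence $\lambda_n\to\lambda>0$. Given the data, $(\theta^Tx_{\rm new},w_{\lambda_n}^Tx_{\rm new})$ converges in law to $(Z',\alpha Z'+\sigma Z)$, with $Z'$ standard normal. For Gaussian features the convergence is in total variation. Otherwise it follows from Lindeberg's theorem, since $W_2$ convergence implies $\max_j|w(j)|\to0$, and $\ell$ is continuous almost everywhere. In both cases the error converges to $\Prob(H_\lambda<0)$. \qed

\subsection{Switches seen on a grid}
From now on we also assume (B).

\begin{lemma}\label{l:generic}
Almost surely no two points switch at the same penalty, and no point passes between the statuses $-1$ and $1$ at a single penalty. Almost surely no point switches at a prescribed penalty.
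\end{lemma}

\begin{proof}
The $\xi_i$ are independent and have densities. So almost surely $B_E$ has independent rows whenever $B_Ea=\one$ is solvable. Then $u$ is unique, and hence continuous in $\lambda$. At a switch of point $i$ we have $i\in E$. Moreover $u_i=0$ if the switch borders $\{m_i>1\}$, and $u_i=1$ if it borders $\{m_i<1\}$. It cannot border both.

For fixed $(L,E)$ we have $u_E=2\lambda e-d$, where $e=(B_EB_E^T)^{-1}\one$ and $d=(B_EB_E^T)^{-1}B_EB_L^T\one$. Taking orthogonal rows shows that $e_i$ and $e_i-e_k$ are nonconstant rational functions of $B_E$, so they have no atoms. A switch requires $2\lambda=(d_i+u_i)/e_i$ with $u_i\in\{0,1\}$. If $L\ne\emptyset$, then $d$ has a density given $B_E$. If $L=\emptyset$, the condition is $2\lambda=1/e_i$. In both cases the values for different $i$ are almost surely distinct, and avoid any prescribed number.
\end{proof}

Let $I$ be a compact interval with a dyadic grid. Let $D_i$ be the sum of the absolute increments of the status of point $i$ along the grid, and let $D$ be the same quantity for $M$. By Lemma~\ref{l:generic}, $D_i\le T_i(I)$. By Lemma~\ref{l:fdd}, the empirical law of the $D_i$ converges to the law of $D$, jointly for several intervals. The next lemma is a form of Rice's formula \cite{aw}. We prove it because the paths of $G$ are not known to be $C^1$.

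\begin{lemma}\label{l:rice}
As the grid is refined, $D\uparrow T(I)$ almost surely and $\E D\uparrow\int_I\rho$.
\end{lemma}

\begin{proof}
Let $[\lambda',\lambda'+\Delta]$ be the cell containing a regular point $\lambda$. With $Z=G_{\lambda'}/\sigma_{\lambda'}$ and an independent standard normal $Z'$, write
\[
H_{\lambda'+\Delta}-H_{\lambda'}=\Delta(c_1V+c_2Z+c_3Z'),\qquad c_3\ge0.
\]
The coefficients are uniformly bounded and tend to $(\dot\alpha,\dot\sigma,\tau)$. Given $(V,Z')$, the indicator of $H>1$ differs at the two ends of the cell exactly when $Z$ lies in an interval with endpoint $z_0=z_0(\lambda')$ and length
\[
\Delta\,|c_1V+c_2z_0+c_3Z'|\big/(\sigma_{\lambda'}+\Delta c_2).
\]
The probability of this event, divided by $\Delta$, is bounded and tends to the term $b=0$ of \eqref{eq:rho}. The process $H+\gamma$ gives the term $b=1$. By dominated convergence, $\E D\to\int_I\rho$.

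Clearly $D$ increases, and $D\le T(I)$ almost surely. Near a fixed $\mu$ we have $Q(\lambda,\mu)>0$. Regression on $G_\mu$ shows that $H_\lambda-1$ has there the sign of $G_\mu-g(\lambda)$, where $g$ is continuous and independent of $G_\mu$. A function has countably many local extreme values. So almost surely $H-1$ takes both signs near each of its zeros, and likewise $H+\gamma-1$. Every switch is thus detected by a fine enough grid.
\end{proof}

\subsection{There are no further switches: proof of Result~\ref{r:switch}}
The next lemma bounds the crossings of one level by an integral over a one-sided window, to which Result~\ref{r:path} applies. It moves a data point orthogonally to $\theta$, so it needs no regularity of $\ell$.

\begin{lemma}\label{l:cross}
Let $\xi\in\R^p$ have density $q(\xi)=g(\theta^T\xi)\prod_j\nu_j(\xi(j))$, where $g\ge0$ is bounded and Borel and the $\nu_j\ge0$ are absolutely continuous. Let $s$ have entries $(\nu_j'/\nu_j)(\xi(j))$. Let $c(\lambda)$ be a deterministic, continuous, piecewise $C^1$ curve, and put $v=c_\perp/\norm{c_\perp}^2$. Let $\cG,\cG'$ be Borel sets of pairs $(\xi,\lambda)$ with $c_\perp(\lambda)\ne0$. Suppose that $(\xi,\lambda)\in\cG$ and $|t|\le\eps$ imply $(\xi+tv,\lambda)\in\cG'$. Then, for either sign and any Borel weight $\varrho(\lambda)\ge0$,
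\[
\E\sum_{\lambda:\,\xi^Tc=1}\varrho\,\one_{\cG}
\le\int\varrho\,\E\Big[\one_{\cG'}\indc{0<\pm(\xi^Tc-1)<\eps}\Big(\frac{|\xi^T\dot c|}\eps+|v^T\dot c|+|\xi^T\dot c|\,|s^Tv|\Big)\Big]d\lambda.
\]
\end{lemma}

\begin{proof}
Apply the area formula to the projection of the hypersurface $\{(\xi,\lambda):\xi^Tc=1\}$ on $\xi$. With $dS$ the surface measure, the left side equals
\[
\int\varrho\int_{\{\xi^Tc=1\}}\one_\cG\,|\xi^T\dot c|\,q(\xi)\,\frac{dS(\xi)}{\norm c}\,d\lambda.
\]
Since $\theta^Tv=0$, the function $F(t)=|(\xi\pm tv)^T\dot c|\,q(\xi\pm tv)$ is absolutely continuous on $[0,\eps]$. Hence $F(0)\le\int_0^\eps(F/\eps+|F'|)\,dt$. For almost every $t$, $|F'(t)|$ is at most the value of $(|v^T\dot c|+|\xi^T\dot c||s^Tv|)q$ at $\xi\pm tv$. Finally $v^Tc=1$, so $(\xi,t)\mapsto\xi\pm tv$ carries $dS\,dt/\norm c$ to Lebesgue measure on the window.
\end{proof}

\paragraph{A good event} For $0\le\eps\le1/4$, let $\Psi_\eps(\lambda)=\Prob(M_\lambda\le\frac12+\eps)$, and let $\hat\Psi_\eps(\lambda)$ be the proportion of points with $m_i\le\frac12+\eps$. By Lemma~\ref{l:fdd}, and by Chebyshev's inequality for large $\lambda$, $\hat\Psi_\eps\to\Psi_\eps$ uniformly on $[\lambda_0,\infty)$. Also $\Psi_0$ is bounded away from $0$ there.

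On compact sets $\norm{w_\perp}\to\sigma_\lambda$ uniformly. Together with \eqref{eq:large} and the last bound of \eqref{eq:bounds}, this gives $c_0>0$ such that eventually $\lambda\norm{w_\perp}\ge c_0$ for all $\lambda\ge\lambda_0$. So for some deterministic $\beta_n\to0$, the event
\[
\Omega_n=\big\{\norm A\le K;\ \ \lambda\norm{w_\perp}\ge c_0\text{ and }(1+\beta_n)\hat\Psi_0\ge\Psi_0\text{ on }[\lambda_0,\infty)\big\}
\]
has probability tending to $1$. On $\Omega_n$ there is no switch beyond $\lambda=C_1\sqrt p$, where $\norm m<1$.

We apply Lemma~\ref{l:cross} twice, with $0<\eps\le1/4$. Both times, $\cG$ requires $\lambda\in I$, $\lambda\le C_1\sqrt p$, $\lambda\norm{c_\perp}\ge c_0$ and $\norm A\le K$. Then $\norm v\le C_1\sqrt p/c_0$. So moving two data points by at most $\eps\norm v$ keeps $\norm A$ below a constant $K'$. We define $\cG'$ in the same way, with $K'$ in place of $K$.

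\paragraph{Switches bordering $\{m_i>1\}$} Condition on $y_i$ and on the other data points. Let $c=w^{(i)}$ be the path with point $i$ deleted. The density of $\xi=\xi_i$ has the required form, with $s=s_i:=y_i(\nu'/\nu)(x_i)$ entrywise.

Wherever $m_i>1$ we have $w=c$. By continuity, $w=c$ and $\xi_i^Tc=1$ at a switch of this kind, so on $\Omega_n$ the left side of the lemma counts it. Conversely, $w=c$ wherever $\xi_i^Tc>1$. So on the window of the lemma with the plus sign, $c$ and $\dot c$ are the true $w$ and $\dot w$. We take $\varrho=1$.

\paragraph{Switches bordering $\{m_i<1\}$} Here point $i$ influences the solution and cannot be deleted. We use instead that the points violating the margin act only through their sum. Take a partner $k\ne i$, and condition on $y_i$, $y_k$, $S=\xi_i+\xi_k$ and the other data points. Let $c$ be the path obtained when the hinge terms of $i$ and $k$ are replaced by $2-S^Tw$. It is deterministic under the conditioning. The conditional density of $\xi=\xi_i$ again has the required form, with $s=s_i-s_k$.

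Add the condition $(S-\xi)^Tc\le\frac12$ to $\cG$, and $(S-\xi)^Tc\le\frac12+\eps$ to $\cG'$. At a switch of $i$ of this kind with $m_k\le\frac12$, continuity gives $w=c$ and $\xi_i^Tc=1$. On the window of the lemma with the minus sign, both $\xi_i^Tc$ and $\xi_k^Tc$ are below $1$. So again $c$ and $\dot c$ are the true $w$ and $\dot w$. On $\Omega_n$ each switch has at least $n\Psi_0/(1+\beta_n)$ partners. We therefore take $\varrho=(1+\beta_n)/(n\Psi_0)$ and sum over $k$.

\paragraph{The resulting bound} Let $\mathcal E_\lambda=\{\norm A\le K',\ \lambda\norm{w_\perp}\ge c_0\}$, and write $\avg F=\E[\one_{\mathcal E_\lambda}n^{-1}\sum_iF_i]$. In both windows $v=w_\perp/\norm{w_\perp}^2$. By \eqref{eq:bounds}, $|v^T\dot w|\le C/\lambda$ on $\mathcal E_\lambda$. The objective is $2\lambda p$-strongly convex in $w$, so on this event
\begin{equation}\label{eq:loo}
\norm{w-w^{(i)}}\le\frac{\norm{x_i}}{2\lambda p}\le\frac C{\lambda\sqrt p},\qquad\norm{w^{(i)}}\le\frac C\lambda.
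\end{equation}
Hence $|s_i^Tv|\le C\lambda^2|s_i^Tw_\perp^{(i)}|+C\lambda\norm{s_i}_*$. By (B), the entries of $y_is_i$ are i.i.d.\ and centered, with finite variance. They are independent of $w^{(i)}$. This gives $\avg{(s^Tv)^2}\le C\lambda^2$.

Let $\chi_i^\pm=\indc{0<\pm(m_i-1)<\eps}$ and $\chi=\chi^++\chi^-$. Add the two applications of the lemma, and use Cauchy--Schwarz on the terms containing $s_i$ or $s_k$. With $C$ independent of $\eps$, we obtain
\begin{equation}\label{eq:main}
\frac{\E[\one_{\Omega_n}N_n(I)]}{(1+\beta_n)n}\le\int_I\left[\frac{\avg{\chi^+|\dot m|}}\eps+\frac{\avg{\hat\Psi_\eps\,\chi^-|\dot m|}}{\eps\Psi_0}+\frac C\lambda\avg\chi+C\lambda\avg{\chi\dot m^2}^{1/2}\right]d\lambda.
\end{equation}

\paragraph{Compact intervals} For a closed set $F$, $r\in\{1,2\}$ and a bounded weight $\varrho\ge0$, the functional $g\mapsto\int_I\varrho\,|\dot g|^r\indc{g\in F}$ is a decreasing limit of test functionals. The empirical averages in \eqref{eq:main} are bounded on $\mathcal E_\lambda$. Also $\dot M=0$ almost everywhere on $\{M=1\}$. So by Result~\ref{r:path} and Fatou's lemma, the $\limsup_n$ of the first two terms is at most
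\[
\frac1\eps\int_I\Big(\E\big[|\dot H|\indc{1<H\le1+\eps}\big]+\frac{\Psi_\eps}{\Psi_0}\E\big[|\dot H+\dot\gamma|\indc{1-\eps\le H+\gamma<1}\big]\Big)d\lambda.
\]
Given $(V,G_\lambda)$, $\dot H$ has the law of $\dot\alpha V+\dot\sigma G_\lambda/\sigma+\tau Z$. So this expression tends to $\int_I\rho$ as $\eps\to0$.

By Lemma~\ref{l:fdd}, $\lim_n\avg\chi=O(\eps)$, which handles the third term. For the fourth,
\[
\limsup_n\int_I\avg{\chi\dot m^2}\,d\lambda\le\int_I\E\big[\dot M^2\indc{0<|M-1|\le\eps}\big]d\lambda\to0\qquad(\eps\to0).
\]
We conclude that
\begin{equation}\label{eq:upper}
\limsup_n n^{-1}\E[\one_{\Omega_n}N_n(I)]\le\int_I\rho.
\end{equation}

\paragraph{Large penalties} Take $I=[\Lambda,\infty)$ and $\eps=1/4$ in \eqref{eq:main}. By \eqref{eq:bounds}, the first two terms of the integrand are $O(\lambda^{-2})$. By \eqref{eq:loo}, $m_i\le|x_i^Tw^{(i)}|+C/\lambda$, so the fourth moment assumption gives $\avg\chi\le C\lambda^{-4}$. Since $\lambda\dot m_i=\xi_i^T\dot{\tilde w}-m_i$,
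\[
\lambda\avg{\chi\dot m^2}^{1/2}\le C\lambda^{-2}+C\big(\E[\indc{\norm A\le K'}\norm{\dot{\tilde w}}^2]\big)^{1/2}.
\]
By \eqref{eq:speed} and \eqref{eq:bounds}, on $\{\norm A\le K'\}$,
\[
\int_\mu^{2\mu}\norm{\dot{\tilde w}}^2d\lambda\le\frac{\norm{\tilde w_{2\mu}}^2-\norm{\tilde w_\mu}^2}{2\mu}\le\frac C{\mu^2}.
\]
Cauchy--Schwarz on each $[\mu,2\mu]$ and summation over $\mu=2^l\Lambda$ give
\begin{equation}\label{eq:tail}
n^{-1}\E\big[\one_{\Omega_n}N_n([\Lambda,\infty))\big]\le C\Lambda^{-1/2}.
\end{equation}
On compact subintervals $N_n\ge\sum_iD_i$. So Lemma~\ref{l:rice} and \eqref{eq:tail} also give $\int_\Lambda^\infty\rho\le C\Lambda^{-1/2}$. Hence $\E T(I)=\int_I\rho<\infty$ for every interval $I\subset[\lambda_0,\infty)$.

\paragraph{Conclusion} Given such an interval, define $D_i$ and $D$ on a dyadic grid of the closure of $I\cap[\lambda_0,\Lambda]$. By \eqref{eq:upper}, \eqref{eq:tail} and Lemma~\ref{l:rice}, both
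\[
\limsup_n\E\Big[\one_{\Omega_n}\frac1n\sum_i\big(T_i(I)-D_i\big)\Big]\qquad\text{and}\qquad\E\big[T(I)-D\big]
\]
are arbitrarily small when $\Lambda$ is large and the grid is fine. All these differences are nonnegative, and the joint empirical laws of the grid counts converge. Since $\psi$ is Lipschitz and $\Prob(\Omega_n)\to1$, Result~\ref{r:switch} follows. \qed

\end{document}
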